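\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tS}{\tilde S}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Replica-free analysis of overfitting in the regularized\\ Cox model with Gaussian covariates}
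\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cox regression overfits when the number of covariates $p$ is proportional to the number of samples $N$. For $L_2$ regularization, Sheikh and Coolen used the replica method to derive closed equations for the bias and noise of the inferred coefficients and for the inferred base hazard. We give a short, self-contained proof that these equations have exactly one solution, and that it gives the limits in probability of the order parameters and of the overfitting measure. The setting is that of their calculation: uncensored data, Gaussian risk scores (hence Gaussian covariates), random true coefficients, and a covariance matrix with a convergent, possibly unbounded, spectrum obeying mild moment conditions. All positive ratios $p/N$ and regularization strengths are allowed. The proof writes down the predicted minimizer and verifies it by completing squares.
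\end{abstract}

\noindent{\it Keywords}: Cox proportional hazards, overfitting, ridge regularization, replica symmetry, Gaussian comparison

\section{Introduction}

When the ratio $\zeta=p/N$ of covariates to samples stays positive, inferred regression parameters do not approach the true ones. They acquire a systematic bias and a noise that does not vanish with $N$. In the proportional hazards model of Cox \cite{cox}, with hazard rate $\lambda(t)e^{\bb\cdot\vz}$, these effects are hard to quantify because the function $\lambda$ must be inferred as well. Eliminating it couples all the samples.

Coolen et al.\ \cite{cbpp} treated maximum likelihood Cox regression by the replica method. Sheikh and Coolen \cite{sc} added $L_2$ regularization and correlated covariates. Their main result is a system of five scalar equations and one functional equation, the replica symmetric (RS) equations. Its derivation involves a continuation in the number of replicas, exchanges of limits, a symmetry ansatz and a scaling ansatz. Later extensions \cite{mmc,mc} use the same method.

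The closest rigorous results use the convex Gaussian min-max theorem \cite{stojnic,toh}, which rests on Gordon's inequality \cite{gordon}. Zhang, Zhou and Ye \cite{zzy} describe the unregularized Cox estimator for independent covariates, assuming the convergence of certain empirical processes. Massa \cite{massa} treats ridge regularization for independent covariates and a base hazard with a fixed number of steps, and notes that his proof does not directly cover the Cox model. Both papers allow censoring. The general theorem of Loureiro et al.\ \cite{loureiro} allows correlations, but requires a bounded spectrum and a bound on the gradient of the loss which the partial likelihood violates. We know of no earlier proof of the equations of \cite{sc}.

The usual route restricts an auxiliary min-max problem to compact sets, reduces it to scalar variables, exchanges minima and maxima, and analyses the limiting saddle point. In the present paper none of these steps is needed. We solve the RS equations first and build a candidate minimizer from the solution. The excess cost of any competitor is then bounded below by three nonnegative terms, displayed in (\ref{squares}), and the theorem follows because each of them must vanish. Beyond elementary convexity we use only Gaussian integration by parts, the law of large numbers and Brouwer's fixed point theorem.

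Several ideas are borrowed. Lemma \ref{gordon} is a form of Gordon's inequality, which we prove by the interpolation method of Slepian and Kahane \cite{kahane}. Applying it to both a primal and a dual problem is the idea of \cite{stojnic,toh}. Stability around an explicit candidate was used for the Lasso in \cite{mm}, and candidates of our form appear in \cite{loureiro}. Minimization in a Hilbert space was used to solve order parameter equations in \cite{mrsy,bk}.

The calculation in \cite{sc} assumes that the risk scores $\bb\cdot\vz$ are Gaussian. We take this assumption literally, so that $\vz$ is Gaussian. The informal extension in \cite{sc} to other weakly correlated covariates is not proved here. We also state limits in probability where \cite{sc} writes averages over the data. The variational approximation used in \cite{sc} for numerical work is treated in Appendix B.

\section{Analysis of regularized Cox regression}

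\subsection{Model and assumptions}

Let $N,p\to\infty$ with $p/N\to\zeta\in(0,\infty)$, and fix $\eta>0$. We assume the following.
\begin{enumerate}
\item[(A1)] The covariates $\vz_1,\dots,\vz_N$, the rows of a matrix $Z$, are independent $\mathcal N(0,A)$ vectors.
\item[(A2)] The eigenvalue distribution of $A$ converges weakly to some $\varrho\neq\delta_0$. Also $p^{-1}\Tr A$ has a finite limit $\av a$, and $p^{-2}\Tr A^2\to0$.
\item[(A3)] The true coefficients $\bb^0$ are independent of $Z$. The entries of $\sqrt p\,\bb^0$ are drawn independently from a fixed law with mean zero, variance $S^2>0$ and finite fourth moment.
\item[(A4)] Given $Z$ and $\bb^0$, the times $t_i$ are independent and uncensored, with hazard rates $\lambda^0(t)e^{\bb^0\cdot\vz_i}$. The function $\Lambda^0(t)=\int_0^t\lambda^0$ is finite and tends to infinity.
\end{enumerate}
The moment conditions are those of the appendix of \cite{sc}. We put $\tS^2=S^2\av a$.

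The prior is proportional to $\exp(-p\eta|\bb|^2)$. The likelihood is unbounded over unrestricted rates $\lambda$, so as usual one lets the cumulative hazard jump at the event times and uses the jumps in place of $\lambda(t_i)$. For risk scores $\vy\in\R^N$, optimizing the jumps gives Breslow's estimator $\Lambda_\vy$ and, up to a constant, the negative log partial likelihood per sample $L$:
\begin{equation}\label{sample}
\Lambda_\vy(t)=\sum_{t_i\le t}\Big(\sum_{t_j\ge t_i}e^{y_j}\Big)^{-1},\qquad
L(\vy)=\frac1N\sum_{i=1}^N\Big[\log\Big(\frac1N\sum_{t_j\ge t_i}e^{y_j}\Big)-y_i\Big].
\end{equation}
With $\mu=2\eta p/N$, the regularized Cox estimator, which is also the one simulated in \cite{sc}, is given by
\begin{equation}
H(\bb,\vy)=L(\vy)+\tfrac12\mu|\bb|^2,\qquad \hat\bb=\operatorname*{argmin}_{\bb}H(\bb,Z\bb),\qquad\hat\Lambda=\Lambda_{Z\hat\bb}.
\end{equation}
Write $\hat H=H(\hat\bb,Z\hat\bb)$. The overfitting measure is $\hat E=\hat H-H(\bb^0,Z\bb^0)$. Here the base hazard is eliminated in both terms, so that the discarded constant cancels.

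\subsection{Order parameter equations}

If $\psi$ is continuous and $\psi(a)/a$ has a finite limit $c$ at infinity, then (A2) gives
\[
\av\psi:=\lim p^{-1}\Tr\psi(A)=c\av a+\int[\psi(a)-ca]\,d\varrho(a).
\]
Hence the moments $M_{jk}=\av{a^j/(2\eta+ga)^k}$, for $1\le j\le k+1$, are positive continuous functions of $g>0$. We abbreviate
\[
K_1=\av a/M_{21}-g,\qquad K_2=\av aM_{32}/M_{21}^2-1 .
\]

Let $\omega=(y_0,h,U)$ consist of two standard Gaussian variables and a unit exponential variable, all independent. Define $T$ by $\Lambda^0(T)=Ue^{-\tS y_0}$, and let $p(t)$ be its density. The order parameters are $w,f\in\R$, $v\ge0$, $g,\tau>0$, and a finite function $\Lambda(t)=\int_0^t\lambda$ with $\Lambda(T)>0$ almost surely. Our $\tau,f,g$ are called $\tilde u^2,\tilde f,\tilde g$ in \cite{sc}. With $W_0$ the Lambert function, put
\[
\xi=wy_0+vh,\qquad W=W_0\big(\tau e^{\tau+\xi}\Lambda(T)\big).
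\]
The RS equations of \cite[sections 3.4 and 3.5]{sc} are
\begin{gather}
\zeta f\tau^2=-\E(W-\tau)^2,\qquad \zeta g\tau=\E\frac{W}{1+W},\qquad \zeta K_1w\tau=-\E[y_0W],\label{rs1}\\
\tau=M_{11},\qquad v^2=K_2w^2-fM_{22},\label{rs2}\\
p(t)=\lambda(t)\,\E\Big[\mathbf 1_{T\ge t}\frac{W}{\tau\Lambda(T)}\Big].\label{rs3}
\end{gather}

\begin{theorem}
Under (A1)--(A4), equations (\ref{rs1})--(\ref{rs3}) have exactly one solution $(w,v,f,g,\tau,\Lambda)$. In probability, for each $t\ge0$,
\begin{gather}
\bb^0\cdot A\hat\bb\to\tS w,\qquad \hat\bb\cdot A\hat\bb\to w^2+v^2,\qquad\hat\Lambda(t)\to\Lambda(t),\label{lim1}\\
|\hat\bb|^2\to Q:=w^2\av aM_{22}/M_{21}^2-fM_{12},\label{lim2}\\
\hat E\to\eta\zeta(Q-S^2)+\int dt\,p(t)\log\frac{\lambda^0(t)}{\lambda(t)}.\label{lim3}
\end{gather}
\end{theorem}

\subsection{Convexity of the partial likelihood}

We use one notation on two probability spaces. The \emph{population} is the space of $\omega$. The \emph{sample} is $\{1,\dots,N\}$ with the uniform measure and $T(i)=t_i$, and its random variables are vectors in $\R^N$. On both, $(Y,Y')=\E[YY']$ and $\|Y\|^2=(Y,Y)$. Thus $\|\vy\|=|\vy|/\sqrt N$, where $|\cdot|$ is the Euclidean norm. For $Y\in L^2$ define
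\begin{gather*}
\Gamma_Y(t)=\E[e^Y\mathbf 1_{T\ge t}],\qquad L(Y)=\E[\log\Gamma_Y(T)-Y],\\
\Lambda_Y(t)=\E[\mathbf 1_{T\le t}/\Gamma_Y(T)],\qquad R_Y=1-\Lambda_Y(T)e^Y .
\end{gather*}
On the sample this agrees with (\ref{sample}), and $-R_\vy$ is the gradient of $L$ for the product $(\cdot,\cdot)$. By H\"older's inequality $L$ is convex, and by Fubini's theorem $\E R_Y=0$ whenever $L(Y)$ is finite.

If $Y,Y',e^Y\in L^2$, Jensen's inequality for the weight $e^Y\mathbf 1_{T\ge t}$ gives
\begin{equation}\label{jensen}
\log\Gamma_{Y'}(t)\ge\log\Gamma_Y(t)+(e^Y\mathbf 1_{T\ge t},Y'-Y)/\Gamma_Y(t).
\end{equation}
If also $R_Y\in L^2$, averaging over $t$ yields
\begin{equation}\label{tangent}
L(Y')\ge L(Y)-(R_Y,Y'-Y).
\end{equation}
When $Y'$ satisfies the same conditions, we may exchange the two and add:
\begin{equation}\label{mono}
(R_Y-R_{Y'},Y-Y')\le0 .
\end{equation}

The late event times are controlled by (\ref{jensen}) at the base point $0$. With $\pi(t)=\Prob(T\ge t)$, the Cauchy--Schwarz inequality and $\log\pi\ge-\pi^{-1/2}$ give the first of the bounds
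\begin{equation}\label{tail}
\log\Gamma_Y(t)\ge-(1+\|Y\|)\,\pi(t)^{-1/2},\qquad \E[\pi(T)^{-1/2}\mathbf 1_{T>u}]\le2\,\Prob(T>u)^{1/2}.
\end{equation}
The second holds because $\pi(T)$ is uniform on $[0,1]$ or on $\{1/N,\dots,1\}$. In particular $L(Y)\ge-3(1+\|Y\|)$, and $L(Y)$ is finite if $\E e^Y<\infty$.

For the true risk score $Y^0=\tS y_0$ the model gives $p(t)=\lambda^0(t)\Gamma_{Y^0}(t)$. Hence $\Lambda_{Y^0}=\Lambda^0$ and $R_{Y^0}=1-U$.

\subsection{Conversion into a problem with two Gaussian vectors}

\begin{lemma}\label{gordon}
Let $G\in\R^{N\times p}$, $\vh\in\R^N$ and $\vk\in\R^p$ have independent standard Gaussian entries. For every countable union $\K$ of compact subsets of $\R^p\times\R^N$,
\[
\Prob\big(\exists(\vb,\vy)\in\K:\ \vy=G\vb\big)\le2\,\Prob\big(\exists(\vb,\vy)\in\K:\ \big|\vy-|\vb|\vh\big|\le\vk\cdot\vb\big).
\]
\end{lemma}

\begin{proof}
Take finitely many points $(\vb_j,\vy_j)$ and a further independent standard Gaussian $\gamma$. Compare the Gaussian families in $\R^N\times\R$
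\[
X^1_j=(G\vb_j,\ \gamma|\vb_j|),\qquad X^0_j=(|\vb_j|\vh,\ -\vk\cdot\vb_j).
\]
The $(j,l)$ covariance block of $X^1$ minus that of $X^0$ is $D_{jl}\operatorname{diag}(-I_N,1)$. Here $D_{jl}=|\vb_j||\vb_l|-\vb_j\cdot\vb_l\ge0$ and $D_{jj}=0$. Let $F_j(\vx,x')=(|\vy_j-\vx|^2+\epsilon^2)^{1/2}+x'$, and let $\chi:\R\to[0,1]$ be smooth and nondecreasing with bounded derivatives. Evaluate $F_j$ at $\sqrt\theta X_j^1+\sqrt{1-\theta}X_j^0$. Gaussian integration by parts gives
\[
\frac{d}{d\theta}\E\prod_j\chi(F_j)=\frac12\sum_{j\ne l}D_{jl}\,\E\Big[(1-\nabla_\vx F_j\cdot\nabla_\vx F_l)\,\chi'(F_j)\chi'(F_l)\prod_{i\ne j,l}\chi(F_i)\Big]\ge0,
\]
since $|\nabla_\vx F_j|\le1$. Letting $\epsilon\to0$ and then $\chi\to\mathbf 1_{[c,\infty)}$, we obtain for finite $\K$
\[
\Prob\Big(\min_\K\big\{|\vy-G\vb|+\gamma|\vb|\big\}<c\Big)\le\Prob\Big(\min_\K\big\{\big|\vy-|\vb|\vh\big|-\vk\cdot\vb\big\}<c\Big).
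\]
A dense sequence extends this to compact $\K$, and $c\downarrow0$ replaces ``$<c$'' by ``$\le0$''. The left event then occurs whenever $\gamma\le0$ and $\K$ contains a pair with $\vy=G\vb$. This proves the claim for compact sets, and increasing unions give the rest.
\end{proof}

The event times depend on $Z$ only through $Z\bb^0$, so we split off this direction. Put $s^2=\bb^0\cdot A\bb^0$, which tends to $\tS^2>0$ in probability (Appendix A). Let $P$ be the projection orthogonal to $A^{1/2}\bb^0$, and set $\vm=A\bb^0/s$ and $B=PA^{1/2}$. We may write
\begin{equation}
Z=\vy_0\vm^{\top}+GB,\qquad A=\vm\vm^{\top}+B^{\top}B,\qquad\Lambda^0(t_i)=U_ie^{-sy_{0i}}.
\end{equation}
Here $\omega_i=(y_{0i},h_i,U_i)$ are independent copies of $\omega$, independent of $\bb^0$, $G$ and $\vk$. Put $\vn=\vk/\sqrt N$. We call a pair $(\bb,\vy)$ \emph{admissible} if
\begin{equation}\label{adm}
\vy=(\vm\cdot\bb)\,\vy_0+|B\bb|\,\vh+\ve\qquad\text{with}\qquad\|\ve\|\le\vn\cdot B\bb .
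\end{equation}
This condition will replace the constraint $\vy=Z\bb$.

\begin{lemma}\label{transfer}
Let $c\in\R$, and let $\K$ be a closed set of pairs $(\bb,\vy)$ determined by $\bb^0$, $\vy_0$ and the event times. Then
\begin{align}
\Prob\big((\hat\bb,Z\hat\bb)\in\K\big)&\le2\,\Prob(\K\text{ contains an admissible pair}),\label{primal}\\
\Prob(\hat H\ge c)&\le2\,\Prob(H\ge c\text{ at every admissible pair}).\label{dual}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\bb^0$, $\vy_0$ and the times. For (\ref{primal}), apply Lemma \ref{gordon} to the image of $\K$ under $(\bb,\vy)\mapsto(B\bb,\vy-(\vm\cdot\bb)\vy_0)$.

For (\ref{dual}), associate with each $(\vy,\vx)\in\R^N\times\R^p$ the quantities
\[
\vr=R_\vy,\qquad\mu\bb=(\vr,\vy_0)\vm+B^\top\vx/N,\qquad D=L(\vy)+(\vr,\vy)-\tfrac12\mu|\bb|^2 .
\]
Let $\K'$ be the set of pairs $(\vr,\vx)$ that arise with $D\ge c$. It is a continuous image of a closed set. For $\vy=Z\hat\bb$ and $\vx=G^\top\vr$, the stationarity condition $\mu\hat\bb=Z^\top\vr/N$ gives $\bb=\hat\bb$ and $D=\hat H$. Lemma \ref{gordon}, applied to $G^\top$, therefore bounds $\Prob(\hat H\ge c)$ by twice the probability that some pair in $\K'$ has $\big|\vx-|\vr|\vk\big|\le-\vh\cdot\vr$. For such a pair and any admissible $(\bb',\vy')$, two uses of Cauchy--Schwarz give
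\[
\mu\bb\cdot\bb'\ge(\vm\cdot\bb')(\vr,\vy_0)+|B\bb'|(\vr,\vh)+\|\vr\|\,\vn\cdot B\bb'\ge(\vr,\vy').
\]
By (\ref{tangent}), $c\le D\le L(\vy')+\mu\bb\cdot\bb'-\frac12\mu|\bb|^2\le H(\bb',\vy')$.
\end{proof}

\section{Proof of the replica symmetric theory}

\subsection{Functional saddle point equation}\label{sec:functional}

We first solve (\ref{rs3}) for fixed $w,v$ and $\tau>0$. On the population, $L$ is lower semicontinuous in $L^2$, by Fatou's lemma and (\ref{tail}). The strongly convex functional
\[
L(Y)+\|Y-\xi\|^2/2\tau
\]
therefore has a minimizer $Y$. A bounded perturbation $\epsilon\phi$ of $Y$ changes $\log\Gamma_Y$ by at most $|\epsilon|\sup|\phi|$. So we may differentiate under the expectation, and we find
\begin{equation}\label{prox}
Y=\xi+\tau R,\qquad R=R_Y .
\end{equation}
In particular $R\in L^2$, and $e^Y\le e^{\xi+\tau}\in L^2$. The variable $W=\tau(1-R)=\tau\Lambda_Y(T)e^Y$ obeys $We^W=\tau e^{\tau+\xi}\Lambda_Y(T)$. Thus $\Lambda=\Lambda_Y$ solves (\ref{rs3}), which simply states that $\lambda=p/\Gamma_Y$. Conversely, every solution of the RS equations satisfies (\ref{prox}) with $Y=\xi+\tau-W\in L^2$.

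For two sets of parameters, (\ref{mono}) gives $\tau\|R-R'\|\le\|\xi-\xi'\|+|\tau-\tau'|\,\|R'\|$. Hence $R$ depends continuously on $(w,v,\tau)$. Comparing with $Y^0$ instead, and noting that $R_{Y^0}=1-U$ has norm one and is orthogonal to $y_0$ and $h$, we get
\begin{equation}\label{apriori}
(R,Y)\le(R,Y^0)+\tau(1-U,R)\le(\tS+\tau)\|R\| .
\end{equation}

\subsection{Scalar saddle point equations}\label{sec:scalar}

We have $K_1=2\eta M_{11}/M_{21}>0$, and $K_2\ge0$ by Cauchy--Schwarz. Also
\begin{equation}\label{moments}
K_1-gK_2=2\eta\av aM_{22}/M_{21}^2,\qquad M_{11}-gM_{22}=2\eta M_{12}.
\end{equation}
Define the constants
\[
\tau_0=\frac{\av a}{2\eta},\qquad r_0=\frac{\tS+\tau_0}{2\eta\,M_{12}|_{g=1/\zeta}},\qquad g_0=\frac1{\zeta[1+\tau_0(1+r_0^2)]}.
\]
Given $(g,\alpha,r)$ with $g_0\le g\le1/\zeta$ and $|\alpha|\le r\le r_0$, put
\[
\tau=M_{11}\le\tau_0,\qquad w=\frac{\alpha}{\zeta K_1},\qquad f=-\frac{r^2}{\zeta},\qquad v=(K_2w^2-fM_{22})^{1/2}.
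\]
Solve (\ref{prox}) with these values, and compute
\[
g'=\frac1{\zeta\tau}\E\frac W{1+W},\qquad\alpha'=(R,y_0),\qquad r'=\|R\|.
\]
The RS equations say precisely that $(g',\alpha',r')=(g,\alpha,r)$.

Since $\E W=\tau$, we have $g'\le1/\zeta$. Brouwer's theorem therefore gives a point with $g=\max(g',g_0)$ and $(\alpha,r)=\min(1,r_0/r')\,(\alpha',r')$. We show that neither truncation is active. Integration by parts in $h$ gives $(R,h)=-\zeta g'v$, so by (\ref{moments})
\begin{equation}\label{energy}
(R,Y)=w\alpha'-\zeta g'v^2+\tau r'^2\ \ge\ \zeta(K_1-gK_2)w^2+2\eta M_{12}r'^2\ \ge\ 2\eta M_{12}r'^2 .
\end{equation}
As $M_{12}$ decreases in $g$, comparison with (\ref{apriori}) yields $r'\le r_0$. Next, Cauchy--Schwarz gives
\[
\tau^2=(\E W)^2\le\zeta g'\tau\,\E[W+W^2]=\zeta g'\tau^2[1+\tau(1+r'^2)],
\]
so $g'\ge g_0$. A solution therefore exists.

From now on we fix any solution. The first inequality in (\ref{energy}) is then an equality, and we have
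\begin{equation}\label{products}
(R,y_0)=\zeta K_1w,\qquad(R,h)=-\zeta gv,\qquad\|R\|^2=-\zeta f,\qquad(R,Y)=2\eta\zeta Q.
\end{equation}
If $R=0$, then $w=v=0$, so $Y=0$ and $R=1+\log\pi(T)\ne0$, a contradiction. Hence $\|R\|>0$, and $v>0$ by (\ref{rs2}).

\subsection{Predicted coefficients and risk scores in the limit $N\to\infty$}\label{sec:candidate}

Let $\vy^*$, $\vr^*$ and $\bxi$ have components $Y(\omega_i)$, $R(\omega_i)$ and $\xi(\omega_i)$. Our candidate minimizer is
\begin{equation}\label{candidate}
\vy^*=\bxi+\tau\vr^*,\qquad\bb^*=(2\eta+gA)^{-1}\Big[\frac{w\av a}{M_{21}}\,\vm+\frac{\|R\|}{\zeta}\,B^\top\vn\Big].
\end{equation}
Sample averages and quadratic forms in these vectors obey laws of large numbers, recorded in Appendix A. They give, with $\vb^*=B\bb^*$,
\begin{equation}\label{candlim}
\vm\cdot\bb^*\to w,\qquad|\vb^*|\to v,\qquad|\bb^*|^2\to Q,\qquad\vn\cdot\vb^*\to\tau\|R\|.
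\end{equation}
We use only countably many such limits, and convergence in probability can be checked along subsequences. We may therefore assume that they hold almost surely. Until Lemma \ref{transfer} is invoked, we work with one realization on which they hold.

\begin{lemma}\label{cox}
(i) $L(\vy^*)\to L(Y)$, $L(\bxi)\to L(\xi)$ and $L(s\vy_0)\to L(Y^0)$.

(ii) Uniformly in $\vy\in\R^N$, $\ L(\vy)\ge L(Y)-(\vr^*,\vy-\vy^*)-o(1)(1+\|\vy\|)$.

(iii) If $\|\vy-\vy^*\|\to0$ and $L(\vy)\to L(Y)$, then $\Lambda_\vy(t)\to\Lambda(t)$ for every $t$.
\end{lemma}

\begin{proof}
Fix a cutoff $u<\infty$, and write $\epsilon_u$ for constants that vanish as $u\to\infty$. The distribution function of the $t_i$ converges to that of $T$, and $\Gamma_{\vy^*}\to\Gamma_Y$. Both limits are uniform, by monotonicity and continuity. Since $\Gamma_Y(u)>0$, also $\log\Gamma_{\vy^*}\to\log\Gamma_Y$ and $\Lambda_{\vy^*}\to\Lambda$ uniformly on $[0,u]$. Times beyond $u$ contribute at most $\epsilon_u+o(1)$ to the average of $|\log\Gamma_{\vy^*}|$, by (\ref{tail}) and $\Gamma_{\vy^*}\le\Gamma_{\vy^*}(0)$. This gives the first limit in (i), and the same argument gives the other two.

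Put $d_i=\log\Gamma_\vy(t_i)-\log\Gamma_{\vy^*}(t_i)$, so that $L(\vy)-L(\vy^*)=N^{-1}\sum_id_i-(1,\vy-\vy^*)$. The same tail bounds control the negative parts $(d_i)_-$ at late times, and we sum (\ref{jensen}) over the early times:
\begin{equation}\label{split}
\frac1N\sum_{t_i>u}(d_i)_-\le(\epsilon_u+o(1))(1+\|\vy\|),\qquad
\frac1N\sum_{t_i\le u}d_i\ge\big(\Lambda_{\vy^*}(T\wedge u)e^{\vy^*},\vy-\vy^*\big).
\end{equation}
On the population, $\Lambda(T\wedge u)e^Y\to1-R$ in $L^2$ as $u\to\infty$. So the vector $\Lambda_{\vy^*}(T\wedge u)e^{\vy^*}$ is within $\epsilon_u+o(1)$ of $1-\vr^*$ in norm. This proves (ii).

In (iii), inequality (\ref{jensen}) gives $d_i\ge-o(1)$ uniformly over $t_i\le u$. With (\ref{split}), the average of $(d_i)_-$ tends to zero. The average of $d_i$ tends to zero by hypothesis, hence so does that of $|d_i|$. For $t_i\le t$ both $\Gamma_\vy(t_i)$ and $\Gamma_{\vy^*}(t_i)$ are bounded away from zero. Therefore $|\Lambda_\vy(t)-\Lambda_{\vy^*}(t)|\le CN^{-1}\sum_i|d_i|\to0$.
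\end{proof}

\subsection{Completion of squares and identification of the order parameters}\label{sec:squares}

Put $V=L(Y)+\eta\zeta Q$. For $0<\epsilon<1$ the pair $(\bb^*,(1-\epsilon)\vy^*+\epsilon\bxi)$ is eventually admissible, since its $\|\ve\|$ tends to $(1-\epsilon)\tau\|R\|<\lim\vn\cdot\vb^*$. Convexity and Lemma \ref{cox}(i), followed by $\epsilon\to0$, give
\begin{equation}\label{upper}
\limsup_{N\to\infty}\ \inf_{\rm admissible}H\le V .
\end{equation}

\begin{lemma}\label{stable}
If admissible pairs $(\bb,\vy)$ satisfy $H(\bb,\vy)\le V+o(1)$ along a subsequence, then along it $\|\vy-\vy^*\|\to0$ and, for each $t$,
\begin{equation}\label{obs}
\big(\vm\cdot\bb,\ |B\bb|,\ |\bb|^2,\ H(\bb,\vy),\ \Lambda_\vy(t)\big)\to\big(w,\ v,\ Q,\ V,\ \Lambda(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\vb=B\bb$, $\bd=\bb-\bb^*$ and $\Sigma=1+|\bb|+|\vm\cdot\bb|+|\vb|$. By (\ref{adm}), $\|\vy\|=O(\Sigma)$. From (\ref{adm}) and (\ref{products}), and from the definition of $\bb^*$, we have respectively
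\begin{align*}
(\vr^*,\vy)&=\zeta K_1w\,\vm\cdot\bb-\zeta g\,|\vb^*||\vb|+(\vr^*,\ve)+o(\Sigma),\\
\mu\bb^*\cdot\bb&=\zeta K_1w\,\vm\cdot\bb-\zeta g\,\vb^*\cdot\vb+\|\vr^*\|\,\vn\cdot\vb+o(\Sigma).
\end{align*}
Subtract these, insert the result in Lemma \ref{cox}(ii), and use $(\vr^*,\vy^*)\to2\eta\zeta Q$. This gives $H(\bb,\vy)\ge V+J-o(\Sigma)$, where
\begin{equation}\label{squares}
J=\tfrac12\mu|\bd|^2+\zeta g\Big[|\vb^*||\vb|-\vb^*\cdot\vb\Big]+\Big[\|\vr^*\|\,\vn\cdot\vb-(\vr^*,\ve)\Big].
\end{equation}
All three terms are nonnegative, the last by admissibility. We claim that, with $C$ denoting constants independent of $N$,
\begin{equation}\label{coercive}
|\bd|+|B\bd|+|\vm\cdot\bd|\le C(\sqrt J+J).
\end{equation}
If the spectrum of $A$ is bounded, the first term of $J$ already shows this. In general, let $\nu=|\vb|/|\vb^*|$. The second term of $J$ gives $|\vb-\nu\vb^*|^2\le C\nu J$. Moreover
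\[
(\nu-1)\,\vn\cdot\vb^*=B^\top\vn\cdot\bd-\vn\cdot(\vb-\nu\vb^*),
\]
where $|\vn|$ and $|B^\top\vn|$ are bounded and $\vn\cdot\vb^*$ has a positive limit. So $|\nu-1|\le C(\sqrt J+\sqrt{\nu J})$. It follows that $|\nu-1|$, and then $|B\bd|$, is at most $C(\sqrt J+J)$. Finally, for $\vx=(2\eta+gA)^{-1}\bb^0$,
\[
(\vm\cdot\vx)(\vm\cdot\bd)=A\vx\cdot\bd-B\vx\cdot B\bd .
\]
Here $|A\vx|$ and $|B\vx|$ are at most $C|\bb^0|$, and $\vm\cdot\vx\to S^2M_{11}/\tS>0$. This proves (\ref{coercive}).

Now $\Sigma\le C(1+J)$ and $J\le o(\Sigma)$, so $J\to0$. By (\ref{coercive}) and (\ref{candlim}), the first four limits in (\ref{obs}) hold, and $\vn\cdot\vb\to\tau\|R\|$. The last term of $J$ then gives $(\vr^*,\ve)\to\tau\|R\|^2$, whence
\[
\|\ve-\tau\vr^*\|^2\le(\vn\cdot\vb)^2-2\tau(\vr^*,\ve)+\tau^2\|\vr^*\|^2\to0 .
\]
Thus $\|\vy-\vy^*\|\to0$, and Lemma \ref{cox}(iii) gives the fifth limit.
\end{proof}

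We can now return to the estimator. By (\ref{upper}) and (\ref{dual}) there are numbers $\epsilon_N\to0$ with $\Prob(\hat H\ge V+\epsilon_N)\to0$. Fix $t$ and $\epsilon>0$. Let $\K$ be the closed set of pairs with $H\le V+\epsilon_N$ for which the two sides of (\ref{obs}) are at distance at least $\epsilon$. By Lemma \ref{stable}, almost surely $\K$ contains no admissible pair for large $N$. By (\ref{primal}), the limit (\ref{obs}) holds in probability for $(\hat\bb,Z\hat\bb)$. This proves (\ref{lim1}) and (\ref{lim2}).

Uniqueness follows from the same lemma. Take two solutions, with $V\le V'$. By (\ref{upper}) there are admissible pairs with $H\le V+o(1)$, and Lemma \ref{stable} applies to them for both solutions. Hence $w=w'$, $v=v'$ and $\|Y-Y'\|=\lim\|\vy^*-\vy^{*\prime}\|=0$. Now $Y$ determines $\Lambda$ and $R\neq0$. Then (\ref{prox}) determines $\tau$, and (\ref{rs1}) determines $f$ and $g$.

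\subsection{Limit of the overfitting measure}

We have shown that $\hat H\to V$. Since $Z\bb^0=s\vy_0$, Lemma \ref{cox}(i) gives
\[
\hat E\to\eta\zeta(Q-S^2)+L(Y)-L(Y^0).
\]
Both $Y$ and $Y^0$ have mean zero. Where $p(t)>0$ we have $\Gamma_Y=p/\lambda$ and $\Gamma_{Y^0}=p/\lambda^0$. So $L(Y)-L(Y^0)=\E\log[\lambda^0(T)/\lambda(T)]$, which is (\ref{lim3}). The theorem is proved.\hfill$\square$

\section{Discussion}

Under (A1)--(A4), the RS equations of \cite{sc} are asymptotically exact for all $\zeta,\eta>0$, including $\zeta>1$. With $\kappa=w/\tS$, the limits (\ref{lim1}) give
\[
\frac{\bb^0\cdot A\hat\bb}{\bb^0\cdot A\bb^0}\to\kappa,\qquad(\hat\bb-\kappa\bb^0)\cdot A(\hat\bb-\kappa\bb^0)\to v^2 .
\]
So $\kappa$ and $v$ are the slope and the width of the cloud of inferred against true coefficients, measured in the metric of $A$. This justifies the proposal of \cite{sc} to remove the bias by choosing $\eta$ such that $w=\tS$.

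The partial likelihood entered the proof essentially through the single inequality (\ref{jensen}). No second derivatives of the loss were needed, nor any a priori bound on the fitted risk scores or residuals. The Gaussian law of the covariates, on the other hand, is essential to Lemma \ref{transfer}. The simulations of \cite{sc} suggest that other covariate laws give the same limits, and proving this would need a further argument. Censoring is another natural extension.

\appendix

\section{Self-averaging of quadratic forms and sample averages}

All limits here are in probability. Let $\psi$ be continuous, with $\psi(a)/a$ convergent at infinity. Then
\begin{equation}\label{forms}
\bb^0\cdot\psi(A)\bb^0\to S^2\av\psi,\qquad P\vn\cdot\psi(A)P\vn\to\zeta\av\psi .
\end{equation}
Indeed, both variances (the second given $\bb^0$) are at most $Cp^{-2}\Tr\psi(A)^2\to0$. The projection $P$ changes the trace by at most $(\Tr\psi(A)^2)^{1/2}=o(p)$, so the means converge as stated. In particular $s\to\tS$ and $|B^\top\vn|^2\to\zeta\av a$. Also $|\vn|^2\to\zeta$.

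Let $\phi(a)$ be one of $(2\eta+ga)^{-1}$, $(2\eta+ga)^{-2}$ and $a(2\eta+ga)^{-2}$. Then
\[
\vm\cdot\phi(A)\vm\to\av{a^2\phi}/\av a,\qquad B^\top\vn\cdot\phi(A)B^\top\vn\to\zeta\av{a\phi},\qquad\vm\cdot\phi(A)B^\top\vn\to0 .
\]
The first two limits follow from (\ref{forms}). Given $\bb^0$, the third quantity is centred, with variance at most $\bb^0\cdot A^3\phi(A)^2\bb^0/(s^2N)\to0$. Inserting (\ref{candidate}) and $\|R\|^2=-\zeta f$ gives $\vm\cdot\bb^*\to w$, $|\bb^*|^2\to Q$ and $\vn\cdot\vb^*\to M_{11}\|R\|$. It also gives
\[
\bb^*\cdot A\bb^*\to w^2\av aM_{32}/M_{21}^2-fM_{22}=w^2+v^2,
\]
which completes the proof of (\ref{candlim}).

The event times are generated with $s$ in place of $\tS$. This does not affect the law of large numbers. Suppose $\Phi(s,\omega)$ is almost surely continuous at $s=\tS$, and is dominated near $\tS$ by an integrable function of $\omega$. Conditioning on $\bb^0$ and using dominated convergence, we get $N^{-1}\sum_i\Phi(s,\omega_i)\to\E\Phi(\tS,\omega)$. The generalized inverse of $\Lambda^0$ has only countably many discontinuities, $T$ has no atoms, and $Y,R,e^Y\in L^2$. So this covers all the sample averages used above.

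\section{The variational equations}

For numerical work, \cite{sc} replaces (\ref{rs3}) by the ansatz $\Lambda=k(\Lambda^0)^\rho$, with $k,\rho>0$, and the two equations
\begin{equation}\label{var}
\E W=\tau,\qquad\E[WX]-\tau\,\E X=\tau/\rho,\qquad\text{where }X=\log\Lambda^0(T).
\end{equation}
Its final seven scalar equations are a rewriting of (\ref{rs1}), (\ref{rs2}) and (\ref{var}). For the Cox estimator they are offered there only as an approximation. Our proof shows that they are exact for the corresponding restricted fit.

\medskip\noindent
\emph{Assume (A1)--(A4), and maximize the penalized likelihood over $\bb$ and over cumulative base hazards $k(\Lambda^0)^\rho$. Then (\ref{rs1}), (\ref{rs2}) and (\ref{var}) have exactly one solution, and (\ref{lim1}) and (\ref{lim2}) hold for it. The penalized negative log-likelihood per sample, minus its value at $(\bb^0,\lambda^0)$, tends in probability to}
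\begin{equation}\label{Evar}
\eta\zeta(Q-S^2)-\log k-\log\rho+(\rho-1)C_{\rm E},
\end{equation}
\emph{where $C_{\rm E}$ is Euler's constant.}

\begin{proof}
Put $c=\log k$. Up to a term free of parameters, the negative log-likelihood on either probability space is
\[
\ell(Y,c,\rho)=\E\big[e^{Y+c+\rho X}-(Y+c+\rho X)\big]-\log\rho .
\]
We repeat the proof with $L(Y)=\inf_{c,\rho}\ell$ and $R=1-e^{Y+c+\rho X}$, and check the steps that depend on the form of $L$. The function $\ell$ is jointly convex, strictly so in $(c,\rho)$, and lower semicontinuous. Since $e^x-x\ge|x|$ and $X$ is not constant,
\begin{equation}\label{wcoer}
\ell\ge-\log\rho,\qquad\ell\ge c_1(|c|+\rho)-\|Y\|-C
\end{equation}
with $c_1>0$. On the sample the constants are eventually uniform in $N$, because the norms $(c,\rho)\mapsto\E|c+\rho X|$ converge to the population norm. On the sample the minimizing $(c,\rho)$ is thus unique and continuous in $\vy$, and $L$ is convex with gradient $-R$. So Lemma \ref{transfer} holds.

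In section \ref{sec:functional}, minimize $\ell+\|Y-\xi\|^2/2\tau$ jointly, which is possible by (\ref{wcoer}). Bounded variations of $Y$ give $Y=\xi+\tau R$. The bound $Y\le\xi+\tau$ then permits differentiation in $c$ and $\rho$. This gives $\E R=0$ and $(R,X)=-1/\rho$, which are the equations (\ref{var}). At any point where they hold and $R\in L^2$, convexity of $\ell$ gives (\ref{tangent}). They hold at the true point $(Y^0,0,1)$, because $X=\log U-\tS y_0$ and $\E[(1-U)\log U]=-1$. They also exclude $R=0$. The rest of sections \ref{sec:functional} and \ref{sec:scalar} is unchanged.

It remains to replace Lemma \ref{cox}. By the law of large numbers $\ell(\vy^*,c,\rho)\to L(Y)$, and the gradient of $\ell$ at this point is $(-\vr^*,0,0)+o(1)$. Convexity gives
\[
\ell(\vy,c',\rho')\ge L(Y)-(\vr^*,\vy-\vy^*)-o(1)(1+\|\vy\|+|c'|+\rho').
\]
In proving (ii) we may assume $L(\vy)\le L(Y)-(\vr^*,\vy-\vy^*)$. By (\ref{wcoer}) the minimizing parameters then satisfy $|c'|+\rho'=O(1+\|\vy\|)$, and (ii) follows. Taking $\vy=\vy^*$ gives $L(\vy^*)\to L(Y)$. Also $L(\bxi)\le\ell(\bxi,0,1)=O(1)$, which is all that (\ref{upper}) requires.

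Under the hypotheses of (iii), the fitted parameters stay in a compact subset of $\R\times(0,\infty)$, by (\ref{wcoer}). The empirical law of $(\vy,X)$ converges weakly to that of $(Y,X)$. Since $e^x-x$ is positive and continuous, every limit point of the fitted parameters minimizes $\ell(Y,\cdot,\cdot)$, and so equals $(c,\rho)$. This proves (iii).

Section \ref{sec:squares} now applies as written. Finally $\E X=-C_{\rm E}$, so $L(Y)=1-\log k+\rho C_{\rm E}-\log\rho$. At the true parameters, $\ell(s\vy_0,0,1)\to\E[U-\log U]=1+C_{\rm E}$. Subtracting gives (\ref{Evar}).
\end{proof}

\end{document}
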